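# On the Space Needed to Convert between Logic Programs with the Same SETAF

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolding, elimination of tautologies, positive reduction and elimination of non-minimal rules rewrite every finite propositional Normal Logic Program (NLP) to a unique normal form. Two NLPs have the same normal form exactly when they have the same associated framework with sets of attacking arguments (SETAF). We ask how large the intermediate programs must be. We exhibit NLPs of size $O(k)$, with normal forms of size $O(k)$, for which every order of the transformations passes through a program with at least $2^k$ rules. This obstacle disappears if the transformations may also be applied backwards. Any two NLPs with the same SETAF, having $n$ atoms and $m$ rules in total, can be converted into each other through programs with $O(n^3m)$ rules and no new atoms, however large their normal form is. Folding, the inverse of unfolding, is indispensable: the lower bound persists when the other three inverses are allowed. For programs without positive loops, forward steps suffice in space polynomial in the sizes of the program and its normal form. Finally, exponentially many steps can be necessary, even without positive loops and with all inverses allowed.

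**Keywords:** Logic Programming, SETAF, Program Transformations, Confluence, Folding

## 1 Introduction

Logic programming and abstract argumentation have been studied side by side since the work of Dung (1995). Their connection is particularly close for SETAFs (Nielsen and Parsons 2006), in which several arguments may attack another jointly. König et al. (2022) and Alcântara et al. (2024) showed that SETAFs correspond one-to-one to Redundancy-Free Atomic Logic Programs (RFALPs).

Alcântara et al. also showed how to reach this class by rewriting. They combined four transformations of Brass and Dix (1997, 1999) into a relation $\mapsto_{UTPM}$, and proved that it takes each NLP $P$ to a unique RFALP $P^*$ without changing its SETAF. Since the result does not depend on the order of the steps, they suggested that an implementation may choose whichever step best reduces the program.

This raises the question studied here. *If $P$ and $P^*$ are both small, is there an order that keeps the program small? More generally, can two small programs with the same SETAF be transformed into each other through small programs?*

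The closest earlier results concern either the final program or one particular order. Brass et al. (2001, Example 9) give a program whose normal form under unfolding is exponentially large. Liberatore (2020) observes that forgetting the variables of a Horn formula by unfolding them one at a time can produce large intermediate formulae when the result is small. He avoids this with a polynomial-space algorithm, which is not confined to rewriting the whole formula by fixed transformations. Lifschitz and Razborov (2006) show, under a complexity assumption, that propositional formulae equivalent to an NLP must sometimes be large. Järvisalo and Oikarinen (2008) study how program simplification affects the length of tableau proofs. For term rewriting and the λ-calculus, the cost of replacing a two-way derivation by forward ones has been analysed by Ketema and Simonsen (2013) and Beckmann and Moser (2024).

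To our knowledge, neither question has been answered for the transformations of Brass and Dix. We obtain the following results for finite propositional programs.

- **No order is good enough.** There are programs $C_k$ with $O(k)$ rules, each with at most two body literals, whose normal forms also have size $O(k)$. Every route from $C_k$ to its normal form that does not use folding contains a program with $2^k$ rules (Theorem 3).
- **Positive loops are responsible.** A program $P$ without positive loops has a forward route to $P^*$ in space polynomial in the sizes of $P$ and $P^*$ (Theorem 4).
- **Backward steps remove the obstacle for all programs.** Any two NLPs with the same SETAF, with $n$ atoms and $m$ rules in total, are connected through programs with $O(n^3m)$ rules and no new atoms (Theorem 11). For $C_k$, linear space and linearly many steps suffice (Proposition 7).
- **The number of steps cannot be made polynomial.** This holds even without positive loops and with all backward steps allowed (Corollary 14).

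The first and third results give an unconditional exponential gap. Confluence guarantees that backward steps are never needed to reach the normal form, but avoiding them can cost exponential space.

The paper is organised as follows. Section 2 fixes the notation. Section 3 treats routes without folding, and Section 4 treats routes with it. Section 5 considers the number of steps, and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Logic Programs and SETAFs

A *literal* is an atom $a$ or a negative literal $\mathtt{not}\ a$. A *rule* $a\leftarrow B$ has an atom $a$ as its head and a finite set $B$ of literals as its body. The atoms in $B$ form its *positive body*, and the negative literals form its *negative body*. An *NLP*, or *program*, is a finite set $P$ of rules. We write $|P|$ for its number of rules and $HB_P$ for the set of its atoms.

A rule is a *tautology* if its head belongs to its body, and it is *atomic* if its positive body is empty. A rule $a\leftarrow B$ *subsumes* $a\leftarrow B'$ if $B\subseteq B'$. We write $r+Z$ for the rule $r$ with the literal or set of literals $Z$ added to its body. A program is *tight* if the graph with an edge from each head to each of its positive body atoms is acyclic.

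For a set $X$ of negative literals, $D_P(X)$ is the least set $D$ of atoms such that $a\in D$ whenever $a\leftarrow B\in P$ and $B\subseteq D\cup X$. An atom is *derivable* if it belongs to $D_P(X)$ for some $X$. A program is *clean* if all its atoms are derivable. A *context* over a set $A$ of atoms is a subset of $\{\mathtt{not}\ a\mid a\in A\}$.

An *RFALP* is a program in which all rules are atomic, every atom is a head, and no rule subsumes another. A *SETAF* is a finite set of arguments together with attacks $(\mathcal B,a)$, where $\mathcal B$ is a non-empty set of arguments and $a$ is an argument. The SETAF of an RFALP has the atoms as arguments. In it, $\mathcal B$ attacks $a$ iff $\mathcal B$ is a minimal set containing, for each rule with head $a$, an atom negated in that rule.

### 2.2 Program Transformations

**Definition 1 (Transformations; Brass and Dix 1997, 1999).** The following steps can be applied to a program $R$.

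- *Unfolding* (U). Choose $a\leftarrow B\in R$ and an atom $c\in B$. Replace this rule by all its *resolvents* $a\leftarrow(B\setminus\{c\})\cup B'$, where $c\leftarrow B'\in R$.
- *Elimination of tautologies* (T). Delete a tautology.
- *Positive reduction* (P). Remove $\mathtt{not}\ b$ from the body of a rule, provided that $b$ is not a head in $R$.
- *Elimination of non-minimal rules* (M). Delete a rule subsumed by another rule.

Their union is $\mapsto_{UTPM}$.

**Definition 2 (Conversions and Reductions).** A *conversion* is a sequence $R_0,\dots,R_L$ of programs in which each step is one of these transformations or its inverse. It is a *reduction* if it uses no inverse. Its *length* is $L$, and its *space* is $\max_t|R_t|$.

The inverse of U is called *folding*. It is the reversible kind of folding (see Gardner and Shepherdson 1991), and it introduces no definitions of new atoms. The inverse of M, which adds a subsumed rule, is called *weakening*. A conversion is *basic* if the only inverses it uses are folding and weakening.

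Alcântara et al. associate a SETAF $\mathfrak A_P$ with every NLP $P$. We need only the following facts about it.

**Theorem 1 (Alcântara et al. 2024, Sections 5 and 6).** *Every NLP $P$ reduces to a unique irreducible program $P^*$. This program is an RFALP, and $\mathfrak A_P$ is its SETAF. Moreover, $\mathfrak A_P=\mathfrak A_Q$ iff $P^*=Q^*$.*

Thus two programs have the same SETAF iff some conversion connects them.

Inverse steps may mention atoms outside the initial program $P$. We call such atoms *foreign*. For a context $X$ over $HB_P$, let $X^+$ be $X$ together with the negations of all foreign atoms.

**Lemma 2.** *Conversions preserve the set of derivable atoms. If $P$ is clean, then:*

1. *$D_R(X^+)=D_P(X)$ for every program $R$ in a conversion from $P$ and every context $X$ over $HB_P$;*
2. *$P^*$ consists of the rules $a\leftarrow X$ such that $X$ is a minimal context with $a\in D_P(X)$.*

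In particular, clean programs with the same SETAF have the same atoms and the same function $D$.

## 3 From NLP to RFALP without Folding

### 3.1 An Exponential Lower Bound

The example of Brass et al. (2001) is a path in which every edge has two copies, guarded by different negative literals. We make the path two-way, close it into a ring, and add shortcuts that make the normal form small.

**Definition 3 (Ring Programs).** For $k\ge1$, the program $C_k$ has the following rules for $i\in\mathbb Z_{3k}$ and $\beta\in\{0,1\}$:

$$
v_i\leftarrow v_{i+1},\mathtt{not}\ x_i^\beta\qquad\quad
v_i\leftarrow v_{i-1},\mathtt{not}\ y_i^\beta\qquad\quad
v_i\leftarrow\mathtt{not}\ z.
$$

It also has the rule $e\leftarrow\mathtt{not}\ e$ for each atom $e$ among $z$, the $x_i^\beta$ and the $y_i^\beta$.

We call the first two kinds of rules *forward* and *backward* rules. The program $C_k$ is clean and has $27k+1$ rules. Every derivation of a $v_i$ needs $\mathtt{not}\ z$. By Lemma 2, $C_k^*$ is therefore obtained by deleting the forward and backward rules. Its SETAF is an ordinary Dung framework: $z$ attacks each $v_i$, and every argument other than the $v_i$ attacks itself.

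**Theorem 3.** *Every conversion from $C_k$ to a tight program that uses no folding contains a program with at least $2^k$ rules. In particular, this holds for every reduction from $C_k$ to $C_k^*$.*

The proof considers the first moment at which some $v_i$ has lost all its short dependencies in one direction. Until then, the rest of the ring still contains cycles. These prevent the long dependencies of $v_i$ from disappearing, and so one rule must remain for each of $2^k$ paths.

A program over $n$ atoms has at most $n4^n$ rules, so the bound is optimal for reductions up to a constant factor in the exponent. The theorem concerns the transformations only, since $C_k^*$ is easy to find by other means.

**Remark 1.** Theorem 3 remains true if we also allow *negative reduction*, which deletes a rule containing $\mathtt{not}\ b$ when $b$ is a fact, and the *loop detection* of Brass et al. (2001), which deletes the rules of a set of underivable atoms.

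### 3.2 Tight Programs

Without positive loops there is always a good order. We first produce the rules of the normal form and then dispose of the other rules depth-first. The use of depth-first unfolding to save space is in the spirit of Liberatore (2020).

**Theorem 4.** *Let $P$ be a tight NLP with $n$ atoms, and let $m=|P|+|P^*|$. There is a reduction from $P$ to $P^*$ in space $O(nm^2)$.*

## 4 Conversions with Folding

Throughout this section, all programs and sets of literals are over a fixed set $A$ of $n\geq1$ atoms.

### 4.1 Splitting and Deleting Rules

Folding lets us add a single resolvent while keeping the rule it comes from.

**Lemma 5.** *Let $r,s\in R$ have different heads, let $c$ be the head of $s$, and let $t$ be the resolvent of $r$ with $s$ on $c$. If $t\notin R$, then $R$ and $R\cup\{t\}$ convert into each other by one unfolding and one folding. The intermediate program has at most $|R|+p$ rules, where $p$ is the number of rules for $c$.*

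Together with weakening, this gives a version of unfolding that keeps the unfolded atom in the body.

**Lemma 6 (Splitting).** *Let $r=(a\leftarrow Z)\in R$, and let $c\in Z$ be an atom other than $a$. Let $B_1,\dots,B_p$ be the bodies of the rules for $c$, and suppose that none is a subset of $Z$. There is a basic conversion from $R$ to*

$$(R\setminus\{r\})\cup\{r+B_1,\dots,r+B_p\}$$

*of length at most $3p+1$ and space at most $|R|+3p$.*

**Example 1.** Let $r$ be $v_i\leftarrow v_{i+1},\mathtt{not}\ x_i^0$ in a ring program. Suppose that both forward rules of $v_{i+1}$ contain $v_0$. Add $r+v_0$ by weakening, and split $r$ on $v_{i+1}$. Each resulting rule contains $\mathtt{not}\ z$, $v_i$ or $v_0$, so it can be deleted by M or T.

We have replaced $r$ by $r+v_0$. The rule now records that it depends on $v_0$, without recording the path that leads there. Repeating this around the ring turns the forward rules of $v_0$ into tautologies.

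**Proposition 7.** *There is a basic conversion from $C_k$ to $C_k^*$ of length $O(k)$ and space $O(k)$.*

Repeated splitting amounts to case analysis with the completion of a program (Clark 1978). Call a set $Z$ of literals *$R$-supported* if each atom in $Z$ is the head of a rule of $R$ whose body is a subset of $Z$. No consistency is required of $Z$.

**Lemma 8 (Deletion).** *Let $r=(a\leftarrow B)\in R$. Suppose that every $R$-supported set $Z\supseteq B$ with $a\notin Z$ includes the body of a rule for $a$ in $R\setminus\{r\}$. Then there is a basic conversion from $R$ to $R\setminus\{r\}$ in space $O(n|R|)$.*

### 4.2 Conversion Results

Example 1 exploits the shape of the ring. For arbitrary programs, we deal with one context at a time.

**Definition 4.** Let $X$ be a context over $A$. A rule is *open* for $R$ and $X$ if its head is outside $D_R(X)$ and its negative body is a subset of $X$. The program $R^X$ is obtained from $R$ by replacing each open rule $r$ with the rules $r+\lambda$, where $\lambda$ ranges over the negative literals outside $X$.

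The next two lemmas deal with the atoms outside and inside $D_R(X)$, respectively.

**Lemma 9.** *There is a basic conversion from $R$ to $R^X$ in space $O(n^2|R|)$.*

**Lemma 10.** *For every program $Q$ and context $X$, there is a set $\Delta$ of at most $n^2$ rules that contains $d\leftarrow X$ for every $d\in D_Q(X)$ and has the following property. For every $R\supseteq Q$, there are basic conversions from $R$ to $R\cup\Delta$ and back in space $O(|R|+n^2)$.*

It remains to pass through all $2^n$ contexts without keeping a list of those already treated. We read contexts as binary numbers and visit them in increasing order. The remaining contexts then form an upward closed family with at most $n+1$ minimal members, which can be stored in the rule bodies. This gives the main result.

**Theorem 11.** *Let $P$ and $Q$ be NLPs with $n$ atoms and $m$ rules in total. The following are equivalent:*

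1. *$\mathfrak A_P=\mathfrak A_Q$;*
2. *there is a conversion from $P$ to $Q$;*
3. *there is a conversion from $P$ to $Q$ in space $O(n^3m)$ that uses only atoms of $P$ and $Q$.*

*If $Q=P^*$, the conversion in item 3 can be chosen to be basic.*

The bound does not involve the size of the SETAF or of the common normal form. Two small programs can be converted into each other in small space even when their normal form is exponentially large.

The result extends to the full calculus of Brass and Dix, which also contains negative reduction. In that calculus every program reduces to a unique irreducible program, its *residual program* (Brass and Dix 1998).

**Corollary 12.** *Two NLPs with the same residual program, having $n$ atoms and $m$ rules in total, can be converted into each other in space $O(n^3m)$ by U, T, P, M, negative reduction and their inverses.*

## 5 On the Length of Conversions

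The conversions of Theorem 11 may be exponentially long. We now show that this cannot be avoided.

Let $\varphi$ be an unsatisfiable CNF in which every clause has exactly three literals, on distinct variables. The program $P_\varphi$ has an atom $x_\ell$ for each propositional literal $\ell$ over the variables of $\varphi$, an atom $p_C$ for each clause $C$, and an atom $g$. Its rules are

$$
x_\ell\leftarrow\mathtt{not}\ x_\ell,\qquad
p_C\leftarrow\mathtt{not}\ x_\ell\ \ (\ell\in C),\qquad
g\leftarrow\mathtt{not}\ x_\ell,\mathtt{not}\ x_{\neg\ell},
$$

together with the rule $r_\varphi=(g\leftarrow\{p_C\mid C\in\varphi\})$.

This program is clean and tight. Any set of literals meeting all clauses contains a complementary pair, so Lemma 2 gives $P_\varphi^*=P_\varphi\setminus\{r_\varphi\}$.

**Theorem 13.** *If there is a conversion of length $L$ from $P_\varphi$ to $P_\varphi^*$, then $\varphi$ has a resolution refutation with at most $3L$ inferences.*

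Chvátal and Szemerédi (1988) proved that there is an $\varepsilon>0$ with the following property. For all sufficiently large $\nu$, some such $\varphi$ with at most $\nu$ variables and $6\nu$ clauses has no resolution refutation with fewer than $(1+\varepsilon)^\nu$ clauses. The next result follows directly.

**Corollary 14.** *There are tight programs of size $O(\nu)$, with normal forms of size $O(\nu)$, for which every conversion to the normal form has length $2^{\Omega(\nu)}$.*

## 6 Conclusion and Future Works

We have determined the worst-case cost, polynomial or exponential, of rewriting an NLP to the RFALP that represents its SETAF. The table gives the cost of the best route, measured against the combined size of the program and its normal form.

| | Reductions | Conversions |
|---|---|---|
| Space, tight programs | polynomial | polynomial |
| Space, arbitrary programs | exponential | polynomial |
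| Length, tight or arbitrary programs | exponential | exponential |

The freedom to choose the order of the steps is thus not enough to control the size of the intermediate programs. It becomes enough once folding and weakening are added.

Two questions remain open. Theorem 3 shows that folding is necessary, but we do not know whether it suffices as the only inverse step. We also lack a characterisation of the positive dependency graphs that always admit reductions in polynomial space. Acyclic graphs do, whereas two-way cycles do not.

## Appendix A Proofs of Theorems

Whenever we add a rule that is already present, we take no step.

### A.1 Theorems and Proofs from Section 2

**Proof of Lemma 2.** Regard the negative literals as new atoms, and add the members of $X$ as facts. The original atoms in the least model of the resulting positive program form $D_R(X)$. The steps U, T and M preserve least models of positive programs (Brass and Dix 1997), so they preserve $D_R(X)$. A step P that removes $\mathtt{not}\ b$ preserves $D_R(X)$ whenever $\mathtt{not}\ b\in X$.

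Taking all negative literals for $X$ shows that the derivable atoms are preserved. If $P$ is clean, every atom of $P$ is therefore a head in every program of the conversion. Positive reduction and its inverse then concern only foreign atoms, which proves item 1.

The atoms of the RFALP $P^*$ are exactly its derivable atoms, so they are the atoms of $P$. We have $a\in D_{P^*}(X)$ iff $X$ includes the body of a rule for $a$. No such body includes another, so item 2 follows from item 1. ∎

### A.2 Theorems and Proofs from Section 3

**Proof of Theorem 3.** Let $R_0=C_k,\dots,R_L$ be the conversion. Call the atoms $x_i^\beta$ and $y_i^\beta$ *labels*. We view $x_i^\beta$ as an edge from $i$ to $i+1$, and $y_i^\beta$ as an edge from $i$ to $i-1$. Recall that P and its inverse only remove or add negations of foreign atoms.

*Claim 1. In every $R_s$, each rule with head $v_i$ contains $\mathtt{not}\ z$ or an atom $v_j$ such that $j$ is reachable from $i$ along labels negated in that rule. The empty path is allowed.*

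This holds in $R_0$. Deletions, P and its inverse preserve it. Weakening enlarges a body, and the inverse of T adds a rule for which $j=i$ works. Unfolding keeps all negative literals. It also keeps the atom $v_j$, unless $v_j$ is the unfolded atom. In that case, the rule used for $v_j$ supplies $\mathtt{not}\ z$ or an atom reachable from $j$. This proves the claim.

A *link* $(i,j,Y)$, with $j\ne i$ and $Y$ a set of labels, is a rule with head $v_i$ whose body consists of $v_j$, the negations of the labels in $Y$, and possibly negations of foreign atoms. By Claim 1, $j$ is reachable from $i$ along $Y$.

*Claim 2. Suppose that $R_s$ contains a link $(i,j,Y)$. If the next step does not unfold this link, then $R_{s+1}$ contains a link $(i,j,Y')$ with $Y'\subseteq Y$. If it does, then $R_{s+1}$ contains a link $(i,l,Y\cup Y'')$ for every link $(j,l,Y'')$ of $R_s$ with $l\ne i$.*

The second assertion is the definition of unfolding. For the first, a link is not a tautology, and P and its inverse do not affect $i$, $j$ or $Y$. The other two permitted inverses only add rules. If M deletes the link, the subsuming rule must contain $v_j$ by Claim 1, so it is a link as required.

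Now define

$$
F_i=\{x_h^\beta\mid h=i,\dots,i+k-1;\ \beta=0,1\},\qquad
B_i=\{y_h^\beta\mid h=i-k+1,\dots,i;\ \beta=0,1\}.
$$

Call $i$ *anchored* in a program if that program contains links $(i,j,Y)$ and $(i,j',Y')$ with $Y\subseteq F_i$ and $Y'\subseteq B_i$. All indices are anchored in $R_0$. They are not all anchored in $R_L$, since the links would then form a positive loop.

Let $t$ be least such that some index is not anchored in $R_t$. By rotating and reflecting the ring, we may assume that $R_t$ has no link $(0,j,Y)$ with $Y\subseteq F_0$. From now on we write the indices as $0,\dots,3k-1$.

Fix bits $\beta_0,\dots,\beta_{k-1}$, and put

$$
\pi=\{x_h^{\beta_h}\mid 0\le h<k\},
$$

$$
\Lambda=\pi\cup\{x_h^\beta\mid k\le h\le3k-2;\ \beta=0,1\}\cup\{y_h^\beta\mid k+1\le h\le3k-1;\ \beta=0,1\}.
$$

Along $\Lambda$, the only move from $h<k$ is to $h+1$, and the interval $[k,3k-1]$ cannot be left. Call a link $(i,j,Y)$ *good* if $Y\subseteq\Lambda$ and, in addition, $j\ge k$ or $Y\subseteq\pi$.

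For $s<t$, every $i\ge k$ has a good link in $R_s$. Indeed, $i$ is anchored, and we have $F_i\subseteq\Lambda$ when $i<2k$ and $B_i\subseteq\Lambda$ when $i\ge2k$. The target of the corresponding link lies in $[k,3k-1]$.

*Claim 3. For $s\le t$, every $i<k$ has a good link in $R_s$.*

In $R_0$, take $(i,i+1,\{x_i^{\beta_i}\})$. Now let $s<t$, and let $(i,j,Y)$ be good in $R_s$. Then $j>i$. If this link is not unfolded, Claim 2 gives a good link in $R_{s+1}$.

Suppose that it is unfolded. The index $j$ has a good link $(j,l,Y'')$ in $R_s$, by induction if $j<k$ and by the preceding paragraph otherwise. As $l$ is reachable from $j$ along $\Lambda$, we have $l>i$. Thus $R_{s+1}$ contains the link $(i,l,Y\cup Y'')$. If $l\ge k$, this link is good. If $l<k$, then also $j<k$, so both $Y$ and $Y''$ are subsets of $\pi$ and the link is again good. This proves the claim.

Take a good link $(0,j,Y)$ in $R_t$. Since $\pi\subseteq F_0$, the choice of $t$ excludes $Y\subseteq\pi$. Hence $j\ge k$. Every path from $0$ to $j$ along $\Lambda$ uses all of $\pi$, so $Y\cap F_0=\pi$.

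The index $t$ does not depend on $\pi$. The $2^k$ choices of $\pi$ therefore give $2^k$ distinct rules of $R_t$. ∎

For Remark 1, loop detection preserves the function $D$, and here it can delete only rules with foreign heads. It affects none of the three claims. Negative reduction never applies, because $D_{R_s}(\emptyset^+)=\emptyset$ means that no $R_s$ contains a fact.

**Proof of Theorem 4.** As long as some atom occurs without being a head, remove its occurrences by U and P. This does not increase the number of rules. By tightness, the resulting program is clean, so we may assume that $P$ is clean. Order the atoms so that every head is greater than the atoms of its positive body.

We treat one atom $a$ at a time and replace its rules by its rules in $P^*$. Between these rounds the program is a subset of $P\cup P^*$, so it has at most $m$ rules and respects the order. During the round for $a$, the rules of the other atoms do not change.

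Define the *children* of a non-atomic rule for $a$ to be its resolvents on its greatest positive body atom. Each child is atomic or has a smaller greatest atom, so chains of descendants have at most $n$ steps. Every rule counts as a descendant of itself.

If $a\leftarrow X$ is an atomic descendant of a current rule, then $a\in D_P(X)$. Conversely, suppose that $a\in D_P(X)$. By always choosing rules with bodies inside $D_P(X)\cup X$, we find an atomic descendant whose body is a subset of $X$. Lemma 2 now shows that the rules of $P^*$ for $a$ are atomic descendants, and that they subsume all atomic descendants.

Replacing a rule by its children does not change the set of atomic descendants. For each rule of $P^*$ with head $a$, we can therefore follow a chain from a current rule to it. This takes at most $n$ unfoldings and adds at most $nm$ rules. After doing so for all of them, we have $O(nm^2)$ rules.

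We then remove every other rule for $a$ recursively. An atomic rule is deleted by M. A non-atomic rule is unfolded on its greatest atom, and its newly added children are removed in turn. The recursion has depth at most $n$ and holds $O(nm)$ further rules. ∎

### A.3 Theorems and Proofs from Section 4

**Proof of Lemma 5.** The programs $R$ and $R\cup\{t\}$ have the same rules for $c$, and $t$ is one of the resolvents of $r$ on $c$. Unfolding $c$ in $r$ therefore gives the same program in both cases. It has at most $|R|+p$ rules. ∎

**Proof of Lemma 6.** Add the rules $r+B_j$ by weakening. Then unfold $c$ in $r$, which produces the rules

$$t_j=\bigl(a\leftarrow(Z\setminus\{c\})\cup B_j\bigr).$$

Since $B_j\not\subseteq Z$, no $t_j$ equals $r$, so $r$ disappears.

Each $t_j$ is also the resolvent of $r+B_j$ with $c\leftarrow B_j$. By Lemma 5, we can remove, one at a time, those $t_j$ that were absent before the unfolding. In total we use at most $p+1+2p$ steps and hold at most $3p$ additional rules. ∎

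**Proof of Proposition 7.** Write the indices as $0,\dots,3k-1$. The forward rules of $v_{3k-1}$ already contain $v_0$.

For $i=3k-2,\dots,1$, replace each forward rule $r$ of $v_i$ by $r+v_0$, as in Example 1. Lemma 6 applies because each rule of $v_{i+1}$ has a negative literal that is absent from $r$. Next, split each forward rule of $v_0$ on $v_1$. All resulting rules contain $\mathtt{not}\ z$ or $v_0$, so we delete them by M or T.

Do the same with the backward rules, for $i=2,\dots,3k-1$ and finally for $i=0$. The argument is unchanged, since the modified forward rules still contain their original positive body atom.

Now the only rule for $v_0$ is $v_0\leftarrow\mathtt{not}\ z$, and every non-atomic rule contains $v_0$. Unfold $v_0$ in each of them and delete the result by M.

There are $O(k)$ operations, and between them each atom has at most five rules. By Lemma 6, each operation takes a bounded number of steps and additional rules. ∎

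**Proof of Lemma 8.** Put $R^-=R\setminus\{r\}$. We describe a recursive procedure. It is applied to a program $S$ consisting of $R^-$ and additional rules for $a$, and to one such additional rule $a\leftarrow Z$ with $Z\supseteq B$. It deletes that rule and leaves the rest of $S$ unchanged.

If $a\in Z$, use T. If $Z$ includes the body of a rule for $a$ in $R^-$, use M.

Otherwise, the hypothesis says that $Z$ is not $R$-supported. Choose an atom $c\in Z$ that has no rule in $R$ with body inside $Z$. Since $c\ne a$, the rules for $c$ are the same in $S$ and $R$. Split $a\leftarrow Z$ on $c$ by Lemma 6, and apply the procedure to each rule that the splitting has newly added.

Bodies grow strictly, so the recursion has depth at most $2n$. Each level leaves at most $|R|$ rules waiting, and a splitting needs at most $3|R|$ additional rules. Applying the procedure to $R$ and $r$ proves the lemma. ∎

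**Proof of Lemma 9.** Write $A\setminus D_R(X)=\{u_1,\dots,u_q\}$. Throughout the proof, "open" refers to the original $R$ and $X$. Every open rule of $R$ has some $u_j$ in its body, since otherwise its head would belong to $D_R(X)$.

First add, by weakening, all rules $r+\lambda$ with $r\in R$ open and $\lambda$ a negative literal outside $X$. These rules are not open, and they will not be deleted. Every open rule present below extends an open rule of $R$.

*First phase.* For $i=1,\dots,q$, we arrange that each open rule with head $u_i$ has some $u_j$ with $j>i$ in its body. Suppose that this has been done for all smaller indices, and let $r\in R$ be an open rule for $u_i$ without this property. Add $r+u_j$ for every $j>i$.

We check that Lemma 8 now deletes $r$. Let $Z$ be supported in the current program, include the body of $r$, and omit $u_i$.

- If $Z$ contains a negative literal $\lambda\notin X$, then it includes the body of $r+\lambda$.
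- Otherwise, let $j$ be greatest with $u_j\in Z$. Such a $j$ exists because $Z$ includes the body of $r$. The rule supporting $u_j$ is open. If $j<i$, that rule contains an atom $u_h$ with $h>j$, contrary to the choice of $j$. As $j\ne i$, we have $j>i$. Thus $Z$ includes the body of $r+u_j$.

In both cases $Z$ includes the body of another rule for $u_i$, as required.

*Second phase.* Now every open rule for any $u_i$ contains some $u_j$ with $j>i$. We delete the open rules one at a time.

Let $r$ be one of them, and let $Z$ be a supported set that includes its body. If all negative literals of $Z$ were in $X$, then the atom $u_j\in Z$ of greatest index would be supported by an open rule, which is impossible. Hence $Z$ contains a negative literal $\lambda\notin X$. It therefore includes the body of $r_0+\lambda$, where $r_0\in R$ is an open rule that $r$ extends. Lemma 8 deletes $r$.

The resulting program is $R^X$. Outside the applications of Lemma 8, there are at most $(2n+1)|R|$ rules. The space is therefore $O(n^2|R|)$. ∎

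**Proof of Lemma 10.** Order $D_Q(X)$ so that each member $d$ has a rule

$$d\leftarrow\{b_1,\dots,b_p\}\cup Y$$

in $Q$, where $Y\subseteq X$ and the atoms $b_1,\dots,b_p$ precede $d$.

For each $d$ in this order, add $d\leftarrow\{b_1,\dots,b_p\}\cup X$ by weakening. By Lemma 5, add its successive resolvents with $b_1\leftarrow X,\dots,b_p\leftarrow X$. The last of them is $d\leftarrow X$.

Let $\Delta$ consist of all rules in this construction. There are at most $n$ for each $d$, and they depend only on $Q$ and $X$. The construction works in every $R\supseteq Q$. It uses only weakening, unfolding and folding, so its reverse is also basic. ∎

**Proof of Theorem 11.** Item 3 implies item 2, and item 2 implies item 1 by Theorem 1. Assume item 1.

*Step 1: making the programs clean.* Apply Lemma 9 to $P$, with $X$ the set of all negative literals over its atoms. This deletes exactly the rules with underivable heads. Remove the remaining occurrences of underivable atoms by U and P.

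This is a basic conversion, in space $O(n^2|P|)$, to a clean program with at most $|P|$ rules. Do the same for $Q$. As the conversion for $Q$ can be reversed, we may assume that both programs are clean. If $Q=P^*$, it is already clean and nothing has to be reversed.

By Lemma 2, the programs now have the same set $A$ of atoms and the same function $D=D_P=D_Q$. We write $n=|A|$, which is at most the original number of atoms. The case $n=0$ is trivial.

*Step 2: converting $P\cup Q$ to $Q$.* Identify the contexts over $A$ with $n$-bit numbers, and let $X_t$ be the context with value $t$. Enlarging a context increases its value. For $0\le t\le2^n$, let $G_t$ be the set of inclusion-minimal contexts with value at least $t$. Then

$$G_0=\{\emptyset\},\qquad G_{2^n}=\emptyset.$$

For $t<2^n$, we have

$$X_t\in G_t\subseteq G_{t+1}\cup\{X_t\},$$

and every member of $G_{t+1}$ includes a member of $G_t$.

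Moreover, $|G_t|\le n+1$. Indeed, a member other than $X_t$ is determined by the most significant position at which it differs from $X_t$: it has a one there and, by minimality, zeros in all lower positions.

Define

$$R_t=Q\cup\{r+Y\mid r\in P,\ Y\in G_t\}.$$

Thus $R_0=P\cup Q$ and $R_{2^n}=Q$.

Fix $t<2^n$ and put $X=X_t$. We convert $R_t$ to $R_{t+1}$. Any program that includes $Q$, and whose other rules are subsumed by rules of $P$, derives exactly $D(X)$ from $X$. All such programs therefore determine the same notion of an open rule.

By weakening, we first pass from $R_t$ to

$$R_{t+1}\cup\{r+X\mid r\in P\}.$$

We remove the rules $r+X$ outside $R_{t+1}$ in three groups.

**(a) The negative body of $r$ is not a subset of $X$.** The negative body of $r+X$ then has value greater than $t$, so it includes some $Y\in G_{t+1}$. The rule $r+Y\in R_{t+1}$ subsumes $r+X$, which we delete by M.

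**(b) The head of $r$ belongs to $D(X)$.** Let $S$ be the current program, and let $S'$ be $S$ without the rules of this group. Both include $Q$. Take $\Delta$ from Lemma 10 for $Q$ and $X$, and convert $S$ to $S\cup\Delta$. Each rule of the group is subsumed by some $d\leftarrow X$ in $\Delta$, so M takes us to $S'\cup\Delta$. Lemma 10 then takes us back to $S'$.

**(c) The remaining rules $r+X$ are open.** Apply Lemma 9 to the current program. The result consists of $R_{t+1}^X$ and rules $r+X+\lambda$, where $\lambda$ is a negative literal outside $X$.

The context $X\cup\{\lambda\}$ includes some $Y\in G_{t+1}$, so $r+Y$ subsumes $r+X+\lambda$. Since $Y$ has value greater than $t$, it is not a subset of $X$. Hence $r+Y$ is not open and belongs to $R_{t+1}^X$. We can therefore reach $R_{t+1}^X$ by M. Finally, we reverse the conversion from $R_{t+1}$ to $R_{t+1}^X$ given by Lemma 9.

This completes the passage to $R_{t+1}$. Lemmas 9 and 10 are applied only to programs with $O(nm)$ rules, so the space is $O(n^3m)$.

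If $Q$ is atomic, it has no open rules. The rules $r+Y$ with $Y\in G_{t+1}$ are not open either. In that case $R_{t+1}^X=R_{t+1}$, no reversal is needed in (c), and the whole of Step 2 is basic.

*Step 3: converting $P$ to $P\cup Q$.* In general, exchange $P$ and $Q$ in Step 2 and reverse the resulting conversion.

If $Q=P^*$, we instead add its rules one at a time. Let $R\supseteq P$ be the current program, and let $r=(d\leftarrow X)\in P^*$. By Lemma 2, $d\in D_P(X)$. Take $\Delta$ from Lemma 10 for $P$ and $X$. Convert $R$ to

$$R\cup\Delta=(R\cup\{r\})\cup\Delta,$$

and then use the same lemma to return to $R\cup\{r\}$. This is basic and needs space $O(m+n^2)$.

Performing Step 3 and then Step 2 converts $P$ to $Q$. No step introduces a new atom. ∎

**Proof of Corollary 12.** Starting from $P$, repeat the following round.

1. Make the program clean, as in Step 1 above.
2. Add all members of its set $D(\emptyset)$ as facts, using Lemma 10 as in Step 3 above.
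3. Apply negative reduction as long as possible.

Stop after a round in which no negative reduction applies. Every other round decreases the number of rules that are not facts, so the process terminates. Between rounds there are at most $2|P|$ rules.

The final program $P^\circ$ is clean and contains no literal $\mathtt{not}\ b$ with $b\in D_{P^\circ}(\emptyset)$. By Lemma 2, negative reduction does not apply to $(P^\circ)^*$. This program is therefore the residual program of $P^\circ$. By uniqueness of residual programs, it is also that of $P$.

Construct $Q^\circ$ in the same way from the other program $Q$. Then $(P^\circ)^*=(Q^\circ)^*$, and Theorem 11 connects $P^\circ$ with $Q^\circ$. ∎

### A.4 Theorems and Proofs from Section 5

**Proof of Theorem 13.** Let $R_0=P_\varphi,\dots,R_L=P_\varphi^*$ be the conversion. By Lemma 2, every $R_s$ has the following properties.

1. Every rule with a foreign head has a foreign atom in its positive body. This holds because exactly the atoms of $P_\varphi$ are derivable.
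2. Every rule for $x_\ell$ contains $x_\ell$, $\mathtt{not}\ x_\ell$ or a positive foreign atom. Indeed, the context that omits only $\mathtt{not}\ x_\ell$ derives every atom of $P_\varphi$ except $x_\ell$.
3. Let $E_\ell=\{x_\ell\}\cup\{p_C\mid\ell\in C\}$. Every atom of $E_\ell$ has a rule whose body is a subset of $E_\ell\cup\{\mathtt{not}\ x_\ell\}^+$. This holds because $E_\ell$ is the set derived from the context $\{\mathtt{not}\ x_\ell\}$.

Call a rule for $g$ *relevant* if its positive body contains neither $g$ nor a foreign atom. Associate with it the clause

$$cl(r)=\{\neg\ell\mid x_\ell\text{ or }\mathtt{not}\ x_\ell\text{ belongs to the body of }r\}.$$

A set $\Gamma$ of clauses *covers* $r$ if $cl(r)$ contains a complementary pair or includes a member of $\Gamma$. If $r'$ is covered and $cl(r')\subseteq cl(r)$, then $r$ is covered.

The set $\Gamma=\varphi$ covers all relevant rules of $R_L$. We move backwards through the conversion, enlarging $\Gamma$ by resolution. Suppose that $\Gamma$ covers all relevant rules of $R_{s+1}$, and let $r\in R_s\setminus R_{s+1}$ be relevant. The step from $R_s$ to $R_{s+1}$ cannot be T, its inverse or weakening. There remain the following cases.

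- **M, P or the inverse of P.** The program $R_{s+1}$ contains a relevant rule whose clause is a subset of $cl(r)$. Thus $r$ is covered.

- **Folding.** The rule $r$ is a resolvent of some $r'\in R_{s+1}$ on an atom $c$. If $c=g$, then $r$ is subsumed by a rule of $R_{s+1}$, which is relevant. Otherwise, $r'$ is relevant by property 1, and $cl(r')\subseteq cl(r)$ by property 2. In both cases $r$ is covered.

- **Unfolding of $x_\ell$ in $r$.** By property 3, some relevant resolvent has a clause contained in $cl(r)$. Thus $r$ is covered.

- **Unfolding of $p_C$ in $r$.** Suppose that $r$ is not yet covered, and let $\ell\in C\setminus cl(r)$. By property 3, some relevant resolvent has a clause contained in $cl(r)\cup\{\neg\ell\}$. This set has no complementary pair, so it includes a clause $K_\ell\in\Gamma$. Since $r$ is not covered, $\neg\ell\in K_\ell$. Resolve $C$ successively with these clauses $K_\ell$. After at most three inferences we obtain a subset of $cl(r)$, which we add to $\Gamma$.

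An unfolding removes only one rule, so each step costs at most three inferences. At the end, $\Gamma$ covers $r_\varphi$. Since $cl(r_\varphi)$ is empty, $\Gamma$ contains the empty clause. ∎
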